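# A One-Matrix Proof of the Sample Bound for Mini-Batch AUC Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mini-batch AUC optimization (MBA) replaces the set of all positive/negative pairs by a random sample. Its main guarantee is that the required sample size does not depend on the number of pairs. We give a short proof by writing the difference of two squared losses as a quadratic form of a single matrix, whose square is controlled by the same two losses. With the weight bound $R_w=1/\lambda_2$ supplied by the elastic net, we recover the theorem of Gultekin, Saha, Ratnaparkhi and Paisley with its printed constants, and improve its rate from $1/\epsilon^2$ to $1/\epsilon$. If $R_w$ only bounds the solutions actually obtained, the printed statement is false, and the same argument gives a corrected one.

*Index Terms*—Area under curve, bipartite ranking, pairwise squared loss, elastic net, self-normalized matrix inequalities.

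## I. INTRODUCTION

A bipartite ranker should score positive inputs above negative ones, and the area under the ROC curve (AUC) measures how often it does. The natural training objectives are therefore averages over all $N=N_+N_-$ pairs. The MBA algorithm of [1] minimizes a regularized squared loss over only $S$ random pairs. Theorem 4 of [1] gives a threshold on $S$, independent of $N$, above which the result is close to the all-pairs solution.

The argument in [1] splits the sampling error into a quadratic and a linear part. It computes a range and a variance for each, applies the matrix and scalar Bernstein inequalities [2], and takes a union bound. The scalar step has a gap: its summands contain the sampled solution, so they are not independent. The closest later work is [3], which treats a norm-constrained variant. It keeps the same structure and handles the linear part by vector concentration, at the price of a different threshold.

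Rates of order $1/S$ for strongly convex objectives are known from [4], [5]. They involve the squared Lipschitz constant of the loss, which here grows as the regularization decreases. For ridge regression, [6] gives an elementary analysis in expectation using the closed form of the estimator.

Our proof does not split the error. It applies one inequality to one matrix, and it bounds the variance terms by comparing each minimizer with the zero vector. No Bernstein inequality or union bound is needed, and the only outside tools are two classical trace inequalities.

The scope needs one qualification. The threshold of [1] contains a bound $R_w$ on the squared norms of the solutions, whose existence [1] attributes to the $\ell_2$ penalty without fixing a value. We prove the theorem as printed for the standard value $R_w=1/\lambda_2$ and all larger values, and also whenever $R_w\|\Sigma_N\|\ge 2+\epsilon$. For every other $R_w$ we prove a corrected threshold. A correction is necessary if $R_w$ only bounds the realized solutions, which is all that the argument in [1] uses. We do not decide whether the printed threshold holds for these other values when $R_w$ bounds the solution of every possible sample.

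Section II fixes the setting and proves the concentration lemma. Section III introduces the matrix, and Section IV derives the sample bounds. Section V gives the counterexample, and Section VI concludes.

## II. BACKGROUND: TWO INGREDIENTS

### A. The MBA Problem

The inputs lie in $\mathbb R^d$ and satisfy $\|x\|^2\le R_x$ with $R_x>0$. Unmarked norms are Euclidean for vectors and spectral for matrices. Each pair has a difference $z=x^+-x^-$, and
$$\|z\|^2\le D:=4R_x .$$
MBA draws $S$ pairs independently and uniformly. Write $\mathbb E_N$ for the average over all pairs, $\mathbb E_S$ for the average over the sample, and $\Sigma_N=\mathbb E_N[zz^\top]$. For $M\in\{N,S\}$, $\lambda_1\ge0$ and $\lambda_2>0$, the objectives of [1] are
$$\mathcal L_M(w)=\frac{f_M(w)-1}{2}+\lambda_1\|w\|_1+\frac{\lambda_2}{2}\|w\|^2,\qquad f_M(w):=\mathbb E_M(1-w^\top z)^2. \tag{1}$$
Let $w_M$ be the minimizer of $\mathcal L_M$. Since $\mathcal L_M(w_M)\le\mathcal L_M(0)=0$, the penalty guarantees $\|w_M\|^2\le1/\lambda_2$ for every sample.

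As in [1, Eq. (21)], a target distance $\delta$ is paired with an $\epsilon>0$ such that
$$\mathcal L_N(w_S)-\mathcal L_N(w_N)\le\epsilon\ \Longrightarrow\ \|w_S-w_N\|\le\delta. \tag{2}$$

### B. A Self-Normalized Inequality

For real symmetric matrices $A$ and $C$ we use
$$\operatorname{tr}\big[e^A(I+C)\big]\ \le\ \operatorname{tr}e^{A+C}\ \le\ \operatorname{tr}\big[e^Ae^C\big]. \tag{3}$$
The left inequality is the tangent bound for the convex function $\operatorname{tr}\exp$, and the right one is the Golden–Thompson inequality [7].

The next lemma is known. Its scalar form is due to Delyon [8], and its matrix form to Howard et al. [9]. We include a proof in the manner of Ahlswede and Winter [10].

**Lemma 1:** Let $Y=Y(z)$ be a symmetric $n\times n$ matrix and let $0<p<1$. With probability at least $1-p$, every $v\in\mathbb R^n$ satisfies
$$(\mathbb E_N-\mathbb E_S)\,v^\top Yv\ \le\ \Big(\tfrac13\mathbb E_N+\tfrac16\mathbb E_S\Big)\|Yv\|^2+\frac{\log(n/p)}{S}\|v\|^2. \tag{4}$$

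**Proof:** For real $t$ we have $e^{-t-t^2/6}\le1-t+t^2/3$. Indeed, the logarithm of the right side divided by the left vanishes at $0$, and its derivative $t^3/(9-9t+3t^2)$ has the sign of $t$.

Let $X_1,\dots,X_S$ be the sampled values of $-Y-Y^2/6$, and put $C=\mathbb E_N[-Y+Y^2/3]$. The scalar inequality, applied to the eigenvalues of $Y$, gives $\mathbb E\,e^{X_i}\preceq I+C$. By Eq. (3), for fixed symmetric $A$,
$$\mathbb E\operatorname{tr}e^{A+X_i}\le\operatorname{tr}\big[e^A(I+C)\big]\le\operatorname{tr}e^{A+C}.$$
By independence we may replace the $X_i$ by $C$ one at a time, so $\mathbb E\operatorname{tr}\exp\sum_i(X_i-C)\le n$. Markov's inequality then gives $\sum_i(X_i-C)\preceq\log(n/p)\,I$ with probability at least $1-p$. This is Eq. (4). ∎

## III. THE LOSS DIFFERENCE AS A QUADRATIC FORM

Put $h=w_S-w_N$, and define the two nonnegative optimality gaps
$$G=\mathcal L_N(w_S)-\mathcal L_N(w_N),\qquad G'=\mathcal L_S(w_N)-\mathcal L_S(w_S).$$
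By Eq. (2), the goal is $G\le\epsilon$. The role of a variance will be played by
$$m(w):=\tfrac13f_N(w)+\tfrac16f_S(w).$$
We first record what optimality gives.

**Lemma 2:** For every sample,

(i) $f_S(w_S)\le1$, $\quad m(w_N)\le\frac12+\frac13G'$, $\quad m(w_S)\le\frac12+\frac23G$;

(ii) $\lambda_2\|w_M\|^2\le\frac14$ for $M\in\{N,S\}$, and $\lambda_2\|h\|^2\le\min\{1,2G'\}$.

**Proof:** (i) We have $f_M\le1+2\mathcal L_M$ and $\mathcal L_M(w_M)\le0$. Hence $f_M(w_M)\le1$, $f_S(w_N)\le1+2G'$ and $f_N(w_S)\le1+2G$.

(ii) The derivative of $t\mapsto\mathcal L_M(tw_M)$ vanishes at $t=1$, so
$$\lambda_1\|w_M\|_1+\lambda_2\|w_M\|^2=\mathbb E_M\big[w_M^\top z\,(1-w_M^\top z)\big]\le\tfrac14.$$
The triangle inequality gives $\lambda_2\|h\|^2\le1$. Strong convexity of $\mathcal L_S$ gives $\lambda_2\|h\|^2\le2G'$. ∎

The following proposition is the main step. It combines two familiar devices: placing a vector in the border of a symmetric matrix [2], and bounding the squared gradient of a smooth loss by the loss itself [11]. Set
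$$\ell=\log\frac{d+1}{p},\qquad K=\frac{D\ell}{S}.$$

**Proposition 3:** Fix $\eta,\beta>0$. With probability at least $1-p$,
$$2G+2G'\ \le\ \eta\,m(w_S)+\beta\|h\|^2\,m(w_N)+K\Big(\frac{\|h\|^2}{\eta}+\frac1\beta\Big). \tag{5}$$

**Proof:** Write $r_M=1-w_M^\top z$, so that $r_S=r_N-h^\top z$. Take
$$Y=\frac1D\begin{bmatrix}\eta\,zz^\top&-\sqrt{\eta\beta}\;r_Nz\\-\sqrt{\eta\beta}\;r_Nz^\top&0\end{bmatrix},\qquad v=\sqrt D\begin{bmatrix}h/\sqrt\eta\\1/\sqrt\beta\end{bmatrix}.$$
The function $Y(z)$ does not depend on the sample. The vector $v$ does, which is allowed because Eq. (4) holds for all vectors at once. Multiplying out,
$$v^\top Yv=r_S^2-r_N^2,\qquad Yv=-\frac1{\sqrt D}\begin{bmatrix}\sqrt\eta\;r_S\,z\\\sqrt\beta\;r_N\,h^\top z\end{bmatrix}.$$
Thus $\|Yv\|^2\le\eta r_S^2+\beta\|h\|^2r_N^2$. Moreover $(\mathbb E_N-\mathbb E_S)(r_S^2-r_N^2)=2G+2G'$, because the penalties cancel in $G+G'$. Lemma 1 with $n=d+1$ now gives Eq. (5). ∎

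## IV. THEORETICAL ANALYSIS

It only remains to choose $\eta$ and $\beta$. The threshold below is the one printed in [1, Eq. (28)].

**Theorem 4:** Let $R_w\ge1/\lambda_2$, $\epsilon>0$ and $0<p<1$. If
$$S\ge\max\left\{\log\frac{4d}{p}\cdot\frac{\big[48R_w^2\|\Sigma_N\|+16\epsilon R_w\big]R_x}{3\epsilon^2},\ \ \log\frac4p\cdot\frac{48R_w\|\Sigma_N\|+16\epsilon\sqrt{R_xR_w}}{3\epsilon^2}\right\}, \tag{6}$$
then with probability at least $1-p$ we have $G\le\epsilon$, and hence $\|w_N-w_S\|\le\delta$.

**Proof:** Put $\kappa=K/\lambda_2$, $s=\|\Sigma_N\|/\lambda_2$ and $u=\lambda_2\|h\|^2$, and take $\beta=\lambda_2$. By Lemma 2,
$$u\,m(w_N)-2G'\le\tfrac12u-\tfrac53G'\le-\tfrac13u,$$
so Eq. (5) implies
$$2G\le\eta\,m(w_S)+\kappa+u\Big(\frac\kappa\eta-\frac13\Big). \tag{7}$$

Let $y=\epsilon-\frac43\kappa$. Since $R_w\ge1/\lambda_2$ and $4d\ge d+1$, the first entry of Eq. (6) gives $\epsilon^2\ge4\kappa s+\frac43\kappa\epsilon$. In other words $4\kappa s\le\epsilon y$, and in particular $y\ge0$. Choose $\eta=3\kappa/(1+3y)$. The last term of Eq. (7) is then $uy\le y$.

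For the first term, the inequality $(1-t)^2\le\frac76+7t^2$ and Lemma 2(ii) give $f_N(w_S)\le\frac76+\frac74s$. Together with $f_S(w_S)\le1$, this yields $m(w_S)\le\frac59+\frac7{12}s$. Therefore
$$\eta\,m(w_S)\le\frac{\frac53\kappa+\frac74\kappa s}{1+3y}\le\frac{\frac53\kappa+\epsilon y}{1+3y}\le\frac53\kappa+y,$$
where the last step uses $\epsilon\le\frac53\kappa+y$. Adding the three terms gives $2G\le\frac83\kappa+2y=2\epsilon$. ∎

The proof never uses the second entry of Eq. (6). It also uses the valid bound $\|z\|^2\le4R_x$, whereas the constants in [1] were computed with $2R_x$.

Two other choices of $\eta$ and $\beta$ remove $\Sigma_N$ from the threshold. The second allows any $R_w$.

**Corollary 5:** Let $\epsilon>0$ and $0<p<1$.

(i) If $S\ge8R_x\ell/(\lambda_2\epsilon)$, then $P(G>\epsilon)\le p$.

(ii) Let $R_w>0$ be any constant with $\|w_N\|^2\le R_w$. If
$$S\ge\ell\cdot\frac{32R_xR_w\,(3+2\epsilon)}{3\epsilon^2}, \tag{8}$$
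then $P\big(G>\epsilon\text{ and }\|w_S\|^2\le R_w\big)\le p$.

**Proof:** (i) Eq. (7) was derived without any condition on $S$ or $R_w$. Take $\eta=\min\{3\kappa,1\}$ there. By Lemma 2,
$$\tfrac43G\le\tfrac12\eta+\kappa+\frac\kappa\eta-\tfrac13.$$
The right side equals $\frac52\kappa$ if $\kappa\le\frac13$, and equals $2\kappa+\frac16\le\frac52\kappa$ otherwise. Hence $G\le2\kappa\le\epsilon$.

(ii) Take $\eta=3\epsilon/(3+2\epsilon)$ and $\beta=\eta/(4R_w)$. Eq. (8) says that $8KR_w\le\eta\epsilon$. If $\|w_S\|^2\le R_w$, then $\|h\|^2\le4R_w$, so Eq. (5) and Lemma 2(i) give
$$2G+2G'\le\eta\big(1+\tfrac23G+\tfrac13G'\big)+\epsilon.$$
Since $\eta<\frac32$, we may drop the terms in $G'$. What remains is $(2-\frac23\eta)G\le\eta+\epsilon=(2-\frac23\eta)\epsilon$. ∎

Part (i) improves the dependence on $\epsilon$ from $1/\epsilon^2$ to $1/\epsilon$. It also shows that for the sharper bound $R_w=1/(4\lambda_2)$ of Lemma 2, six times the threshold in Eq. (6) suffices.

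In part (ii), Eq. (6) implies Eq. (8) whenever $R_w\|\Sigma_N\|\ge2+\epsilon$. The printed theorem therefore holds for every valid weight bound in that range. Since part (ii) does not use Lemma 2(ii), its bound on $G$ also applies to the lasso, $\lambda_2=0$.

## V. A COUNTEREXAMPLE

Eq. (8) cannot be replaced by Eq. (6) in Corollary 5(ii), even if the weight bound holds with probability arbitrarily close to one.

**Proposition 6:** For any $p,q\in(0,1)$ there are a dataset and parameters satisfying Eqs. (2) and (6) such that, with probability at least $1-q$,
$$\max\{\|w_N\|^2,\|w_S\|^2\}=R_w\qquad\text{and}\qquad\|w_N-w_S\|>\delta.$$

**Proof:** Fix an integer $S\ge500\log^2(4/p)$. Let the positive inputs be $\pm e_1,\dots,\pm e_d$, and let the only negative input be $0$. Take $R_x=1$, $\lambda_1=0$ and $\lambda_2=d$. Then $\Sigma_N=I/d$, $\mathcal L_N(w)=\frac12(d+1/d)\|w\|^2$ and $w_N=0$. Set
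$$R_w=\frac{S}{(1+dS)^2},\qquad\delta^2=\frac{R_w}{2},\qquad\epsilon=\frac{(d+1/d)\,\delta^2}{2}\ge\frac{dR_w}{4},$$
so that Eq. (2) holds.

With probability at least $1-S^2/d$, the sampled differences lie on distinct coordinate axes. In that case $w_S$ has exactly $S$ nonzero entries, each equal to $\pm1/(1+dS)$. Hence $\|w_S\|^2=R_w>\delta^2$.

The two entries of Eq. (6) are at most
$$\log\frac{4d}{p}\Big(\frac{256}{d^3}+\frac{64}{3d}\Big)\qquad\text{and}\qquad\log\frac4p\Big(\frac{256}{d^3R_w}+\frac{64}{3d\sqrt{R_w}}\Big).$$
As $d\to\infty$ we have $d^2R_w\to1/S$, so these tend to $0$ and to $\frac{64}3\sqrt S\log(4/p)<S$. Any sufficiently large $d$ proves the claim. ∎

In this example $w_S$ points along the sampling error of the mean. The error in that direction is governed by the trace of $\Sigma_N$, while a Bernstein bound for a fixed direction sees only its spectral norm.

## VI. CONCLUSION

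The sample bound for MBA follows from one application of a self-normalized inequality to one bordered matrix. For $R_w\ge1/\lambda_2$ this gives the threshold of [1] with its printed constants, for both the objective value and the Euclidean distance. The same inequality shows that $8R_x\log((d+1)/p)/(\lambda_2\epsilon)$ pairs always suffice, and it supplies a valid threshold for an arbitrary weight bound.
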